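# Safe Learning of Constrained LQR against Dynamic Linear Controllers: Tight Regret for Linear Learners and an Optimal Controller of Infinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe learning of the constrained linear quadratic regulator when the benchmark may be a dynamic linear controller. We consider *linear learners*, which use at most $T^{2/3}/\log^2T$ episodes and run in each a linear controller that is safe with high probability. For stable plants with a strictly safe static gain and small initial uncertainty, their minimax regret with policy memory $H$ (above a constant) is $\tilde\Theta(T^{2/3}+T/H)$. The lower bound needs only one internal state in the benchmark, and the upper bound holds against all safe linear controllers. We also describe the optimal safe linear controller of a double integrator with an active input bound. Its impulse response consists of infinitely many short pulses, at lags that satisfy $a_{j+1}\asymp a_j^3$, and every safe linear controller of order $N$ loses $\Omega(N^{-12})$ per stage. The lower bounds do not cover nonlinear learners or the static benchmark.

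## 1 Introduction

A controller that learns an unknown plant often has to respect hard limits on states and actions while it learns. Li, Das, Shamma and Li (2021), henceforth Li et al., study this problem for the linear quadratic regulator (LQR) with bounded disturbances. Their algorithm runs disturbance-action policies with memory $O(\log T)$ and has regret $\tilde O(T^{2/3})$ against the best safe static gain. They ask for lower bounds. They also remark that, under suitable conditions, the benchmark can include dynamic linear controllers.

The dynamic benchmark is natural. Their own policies are dynamic, and Dean et al. (2019) already compete with dynamic controllers. Without constraints the distinction is immaterial, because a static gain is optimal and short memory approximates it exponentially well. This paper determines how far the guarantee of Li et al. extends when no decay rate is imposed on the benchmark.

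**Our contributions.** Firstly, we find the minimax regret of learners that run certified linear controllers and switch rarely (Definition 1). For stable plants with a strictly safe gain and small initial uncertainty, it is $\tilde\Theta(T^{2/3}+T/H)$, where $H$ is the policy memory. Thus, for these learners, a single internal state in the benchmark makes the exponent $2/3$ optimal. Attaining it takes memory of order $T^{1/3}$, up to logarithms.

Further, we show that long memory can be needed on one fixed, known plant. For a double integrator whose input bound is active, the optimal safe linear controller keeps reacting to a disturbance forever. Its pulses occur at lags that are cubed at each step, up to a constant factor. This gives a polynomial lower bound on the order of every near-optimal safe linear controller, however it is parametrized.

Lastly, we realize the same example as a stable plant that meets all the assumptions of Li et al. On this plant their algorithm has linear regret against a finite-order controller, for every admissible choice of its stability parameters.

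**Related work.** *Safe learning of LQR.* Schiffer and Janson (2024, 2025) obtain $\tilde O(\sqrt T)$ regret for scalar plants against certain nonlinear baselines. Hutchinson et al. (2026) obtain it in any dimension, for chance constraints and static gains. The lower bound these works compare with is the unconstrained $\Omega(\sqrt T)$ (see Simchowitz and Foster, 2020). Saligrama (2026) gives instances where safety forces linear regret; our assumptions permit sublinear regret.

*Finite-memory approximation.* Disturbance-action policies (Agarwal et al., 2019) converge exponentially to the unconstrained optimum (Zhang et al., 2023). The exponential truncation bound of Dean et al. (2019, Appendix A.2) presupposes an exponentially stable optimal closed loop. We show that such an optimum need not exist.

*Mixed-norm control.* With a known model, our benchmark is a mixed $\mathcal H_2/\ell_1$ problem. Salapaka et al. (1997) obtain finite impulse response optima in a single-loop setting, and Salapaka et al. (1999) give converging bounds in the multivariable case. Diaz-Bobillo and Dahleh (1992) show that $\ell_1$-optimal state feedback can have arbitrarily high order as the plant varies. The closest result we know to our second contribution is Megretski's (1996) theorem that mixed $\mathcal H_2/\mathcal H_\infty$ optima can have infinite order.

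*Techniques.* Cassel et al. (2020) use a nearly ineffective actuator for an unconstrained $\sqrt T$ lower bound. Paying for information about a first-order gain is the usual source of $T^{2/3}$ in partial monitoring (Cesa-Bianchi et al., 2006). Our policy transition adapts the slow-variation idea of Li, Das and Li (2021).

**Notations.** For a matrix $Y$, $|Y|$ is the sum of the absolute values of its entries. For a matrix sequence, $\|\Phi\|_1=\sum_k|\Phi_k|$, and $*$ denotes convolution. Positive constants $c,C$ may change from line to line. They depend on the problem data, but never on $T$, $H$, $N$, or the parameter $b$ introduced below.

## 2 Problem formulation

Consider
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $z_t=(x_t,u_t)$. The stage cost is $l(z)=z^\top Sz$, where $S=\mathrm{diag}(Q,R)\succ0$. The state and action constraints, written together as $Dz_t\le d$, define a bounded polytope. The disturbances are i.i.d. in $\mathbb W=[-1,1]^n$, with mean zero and covariance $\Sigma$. Only $\theta_*=(A_*,B_*)$ is unknown.

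A *linear controller* has the form $u_t=\sum_{s\le t}\mathcal K_{t-s}x_s$. It has *order* $N$ if it can be realized with $N$ internal states. It is *safe with margin* $\rho$ if $Dz_t\le d-\rho\mathbf 1$ for all $t$ and all disturbance sequences in $\mathbb W$. It is *safe* if this holds with $\rho=0$.

A *disturbance-action policy* (DAP) with memory $H$ and nominal model $\hat\theta$ is the linear controller
$$u_t=\sum_{k=1}^HM[k]\hat w_{t-k},\qquad \hat w_t=x_{t+1}-\hat\theta z_t ,$$
where $\hat w_t=0$ for $t<0$.

**Regret and benchmark.** Let $J$ be the long-run average expected cost. Let $J_N^*$ be its infimum over safe linear controllers of order at most $N$, and $J_\infty^*$ its infimum over all safe linear controllers. Define
$$\mathrm{Regret}_N=\mathbb E\sum_{t=0}^{T-1}l(z_t)-TJ_N^* .$$
Static gains correspond to $N=0$, and $\mathrm{Regret}_1\le\mathrm{Regret}_\infty$.

**Assumptions.** We follow Li et al.

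**Assumption 1.** A known ball $\Theta=\{\theta:\|\theta-\hat\theta_0\|_F\le r_0\}$ contains $\theta_*$. For some $\kappa\ge1$ and $\gamma\in(0,1)$, every $(A,B)\in\Theta$ satisfies $\|A^k\|_2\le\kappa(1-\gamma)^k$ for all $k$.

**Assumption 2.** Some static gain is safe for $\theta_*$ with a known margin $\epsilon>0$.

**Assumption 3.** There are $s_w,p_w>0$ with $\mathbb P(\nu^\top w_t\ge s_w)\ge p_w$ for all unit vectors $\nu$.

As in their Theorem 4, we need $r_0$ to be *small*, meaning below a positive threshold determined by the other data.

**Definition 1 (Linear learner).** A *linear learner* splits the horizon into at most $T^{2/3}/\log^2T$ episodes. At the first stage $\tau$ of an episode, it uses past data and private randomness to choose the episode's length, a linear controller $\mathcal K$, and a signal $(\eta_t)$. During the episode it plays
$$u_t=\sum_{s=\tau+1}^t\mathcal K_{t-s}x_s+\eta_t .$$
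It is *certified* if, with probability at least $1-1/T$, all the controllers it chooses are safe for the true plant. It has *memory* $H<\infty$ if they are all DAPs with memory $H$ and nominal models in $\Theta$. For $H=\infty$ they are unrestricted.

The signal $\eta_t$ covers excitation noise and any internal state inherited from earlier episodes. An episode of length one permits an arbitrary action, so slow transitions between policies are allowed. The definition is modelled on the algorithms of Dean et al. and Li et al. The latter also projects $\hat w_t$ onto $\mathbb W$, so we treat it separately in Corollary 1.

## 3 Preliminaries

### 3.1 Closed-loop responses

A linear controller yields $z_t=\sum_{k=1}^t\Phi_kw_{t-k}$. Its *response* $\Phi_k=\binom{X_k}{U_k}$ satisfies $X_1=I$ and $X_{k+1}=AX_k+BU_k$. Conversely, every such sequence is the response of a linear controller (Wang et al., 2019). Safety means
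$$g_i(\Phi):=\sum_k|D_i\Phi_k|\le d_i\quad\text{for every row }D_i\text{ of }D.$$
Since the polytope is bounded, all safe responses obey $\|\Phi\|_1\le C_0$ for one constant $C_0$. Write
$$J^{(s)}(\Phi)=\sum_{k\le s}\mathrm{tr}(\Phi_k^\top S\Phi_k\Sigma),\qquad J(\Phi)=J^{(\infty)}(\Phi).$$

The plant $\theta$ is the plant $\hat\theta$ driven by $w_t+(\theta-\hat\theta)z_t$. Hence the responses $\Phi$ and $\hat\Phi$ of one controller on these two plants satisfy
$$\Phi=\hat\Phi+\hat\Phi*\big((\theta-\hat\theta)\Phi\big).\tag{1}$$

### 3.2 Approximation with disturbance-action policies

Let $\Phi(M,\theta)$ be the response on the plant $\theta$ with $U_k=M[k]$. The state parts of $\Phi(M,\theta)$ and $\Phi(M,\theta')$ differ by the output of a stable system driven by $(\theta-\theta')\Phi(M,\theta')$. So, for $\theta,\theta'\in\Theta$ and $\|M\|_1\le C_0$,
$$\|\Phi(M,\theta)-\Phi(M,\theta')\|_1\le C\|\theta-\theta'\|_F ,\tag{2}$$
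whatever the memory. We also use the following elementary fact.

**Lemma 1 (Truncation).** Under Assumptions 1 and 2 there is a constant $H_0$ with the following property. For $H\ge H_0$ and $0\le\rho\le3\epsilon/4$, some $M$ with memory $H$ has margin $\rho$ on $\theta_*$ and satisfies $J(\Phi(M,\theta_*))\le J^*_\infty+C(1/H+\rho)$.

## 4 Hard Instances and a Safe Algorithm

### 4.1 A weak actuator

For $0\le b\le1/8$, let $\theta(b)$ be the plant
$$\begin{aligned}
x^{(1)}_{t+1}&=x^{(2)}_t+b\,u^{(2)}_t+w^{(1)}_t,&\qquad x^{(2)}_{t+1}&=u^{(1)}_t+w^{(2)}_t,\\
x^{(3)}_{t+1}&=x^{(4)}_t+u^{(3)}_t+w^{(3)}_t,& x^{(4)}_{t+1}&=w^{(4)}_t .
\end{aligned}$$
Take $Q=\mathrm{diag}(1,1,16,1)$, $R=\mathrm{diag}(1,1,16)$, and the constraints
$$|x^{(2)}-x^{(1)}|+|x^{(3)}|\le17/4,\qquad\|z\|_\infty\le4 .$$
The coordinates of $w_t$ are independent with density $\cos^2(\pi w/2)$ on $[-1,1]$, so $\Sigma=\sigma^2I$ for some $\sigma>0$. Let $\Theta$ be a small ball around $\theta(0)$. Here $A^2=0$, and the gain $u=(0,0,-x^{(4)})$ has margin $1/4$. Thus Assumptions 1–3 hold.

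The benchmark is the first-order controller
$$u^{(1)}_t=(1-2b)u^{(1)}_{t-1}+b\,x^{(2)}_t,\qquad u^{(2)}_t=-u^{(1)}_{t-1},\qquad u^{(3)}_t=-(\tfrac34-b)x^{(4)}_t.\tag{3}$$
It leaves a fraction $b$ of each disturbance in the first subsystem and drains it through the weak actuator over about $1/b$ stages. This frees an amount $b$ of the shared constraint, which the second subsystem uses to save control effort.

### 4.2 A double integrator

Both plants below have $\Sigma=\sigma^2I$ and $R=1$.

- **Plant D** is the double integrator $x_{t+1}=(x^{(2)}_t,\ 2x^{(2)}_t-x^{(1)}_t+u_t)+w_t$. It has $Q=2I$ and the constraints $|u|\le\bar u$ and $\|x\|_\infty\le\bar z$.
- **Plant S** is the stable plant $x_{t+1}=(x^{(2)}_t,x^{(3)}_t,u_t)+w_t$. With $q=(1,-2,1)^\top$, it has $Q=I+qq^\top$ and the constraints $|q^\top x|\le\bar u+4$ and $\|z\|_\infty\le\bar z$.

Let $\bar u_{\rm LQ}$ be the worst-case peak input of the unconstrained LQR on plant D. We fix any $\bar u\in(2,\bar u_{\rm LQ})$, and then any sufficiently large $\bar z$. Appendix D shows that this interval is nonempty, that both plants satisfy Assumption 2, and that they pose the same optimization problem. Plant S also satisfies Assumption 1 on a small ball around it.

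### 4.3 The algorithm

Set $T_0=\lceil T^{2/3}\rceil$, $L=\lceil T^{1/3}\rceil$ and $r=C_{\rm est}T^{-1/3}\sqrt{\log T}$, and replace $H$ by $\min(H,L)$. The constant $\bar\eta$ is small, and $C_{\rm est}$ and $C_*$ are large.

**Algorithm 1.**

1. Find $M^F$ with memory $H_0$ and margin $5\epsilon/8$ on $\hat\theta_0$.
2. For $t<T_0$, run $M^F$ with nominal model $\hat\theta_0$, adding independent excitation $\eta_t$ uniform on $[-\bar\eta,\bar\eta]^m$.
3. Let $\hat\theta$ be the least-squares estimate, projected onto $\Theta$. Among policies $M$ with memory $H$, minimize $J(\Phi(M,\hat\theta))$ subject to $g_i(\Phi(M,\hat\theta))\le d_i-C_*r$ for all $i$.
4. For $t\ge T_0$, record $\hat w_t=x_{t+1}-\hat\theta z_t$ and play
$$u_t=\sum_{k\ge1}\big(\beta_{t-k}M^F[k]+(1-\beta_{t-k})M[k]\big)\hat w_{t-k},\qquad\beta_s=\Big(1-\tfrac{(s-T_0)_+}{L}\Big)_+ .$$

Both programs are convex, and no decay is imposed on $M$. In Step 4, each disturbance keeps the policy that was in force when it arrived. This makes the transition error independent of $H$.

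## 5 Theoretical Analysis

### 5.1 Regret bounds

**Theorem 1 (Lower bound).** Consider the plants $\theta(b)$, $0\le b\le r_0$, with $r_0$ small. For all large $T$ and all $1\le H\le\infty$, every linear learner with memory $H$ that is certified on these plants satisfies
$$\sup_{0\le b\le r_0}\mathrm{Regret}_1\ge c\,(T^{2/3}+T/H).$$

**Theorem 2 (Upper bound).** Suppose Assumptions 1–3 hold, $r_0$ is small, $H\ge H_0$ and $T$ is large. Then Algorithm 1 is a certified linear learner with memory $H$. It satisfies the constraints at all stages with probability at least $1-1/T$, and
$$\mathrm{Regret}_\infty\le C\big(T^{2/3}\sqrt{\log T}+T/H\big).$$

**On the exponent.** Safety depends on the $\ell_1$ norm of a response, while information depends on its squared $\ell_2$ norm. For the weak actuator under (3), these are of order $1$ and $b$. Safety therefore depends on $b$ to first order, yet each stage supplies information of order only $b^3$ against the alternative $b=0$. A learner must either spend input energy of order $b^{-2}$ or forgo a gain of order $bT$. The two balance at $b=T^{-1/3}$.

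### 5.2 The optimal safe linear controller

A *pulse* of a real sequence is a maximal run of consecutive nonzero entries with the same sign.

**Theorem 3 (Cubing law).** Plant D has a unique optimal safe response. Each of the two columns of its input part $(U_k)_{k\ge1}$ has infinitely many pulses. Fix a column, and let $a_j$ be the first lag of its $j$-th pulse. There is $\lambda>0$ such that, for all large $j$:

1. pulse $j$ has two or three entries, and its sign is opposite to that of pulse $j+1$;
2. $4a_j^3\le a_{j+1}\le7a_j^3$;
3. the entries of pulse $j$ sum to $\pm(3\lambda+o(1))\,a_j^{-3}$.

**On the mechanism.** To remove an offset $x$ in $t$ stages costs about $|x|/t$ in fuel and $tx^2$ in state cost. The best choice is $t\asymp|x|^{-1/2}$. The proof shows that the braking pulse leaves an overshoot of order $t^{-6}$, whose removal then takes about $t^3$ stages. This resembles Fuller's chattering (see Zelikin and Borisov, 1994), except that the switches spread out instead of accumulating.

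**Theorem 4 (Controller order).** The following hold for plants D and S.

1. For all $N\ge1$, $\;cN^{-12}\le J_N^*-J_\infty^*\le CN^{-3}$. For infinitely many $N$, $\;J_N^*-J_\infty^*\ge cN^{-6}$.
2. For all $\kappa'\ge1$ and $\gamma'\in(0,1)$ there is $c'>0$ such that every safe response with $|\Phi_k|\le\kappa'(1-\gamma')^k$ for all $k$ has $J(\Phi)\ge J_\infty^*+c'$.

**Corollary 1 (The algorithm of Li et al.).** Run the algorithm of Li et al. on plant S, under the hypotheses and with the parameters of their Theorem 4. Let the memory be logarithmic, the failure parameter be $p$, and $(\kappa,\gamma)$ be any admissible pair. Then there are $N<\infty$ and $c>0$ such that, for all large $T$, with probability at least $1-2p$,
$$\sum_{t<T}l(z_t)-TJ_N^*\ge cT .$$

This does not contradict their remark on dynamic benchmarks. It shows that the conditions in that remark cannot be dropped.

## 6 Discussions and Future Work

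**Scope of the lower bounds.** Theorem 1 does not show that $T^{2/3}$ is optimal against static gains, because (3) has an internal state. It also does not apply to nonlinear learners such as adaptive model predictive control, which may cost less than every linear controller. Our examples are structured: each has a constrained output with a zero at $1$. We make no claim about generic plants.

**Future work.** Three questions remain: (i) the exact exponents in Theorem 4, (ii) the factor $\sqrt{\log T}$ between Theorems 1 and 2, and (iii) which plants have an optimal safe linear controller of finite order.

## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
- A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
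- S. Dean, S. Tu, N. Matni, B. Recht. Safely learning to control the constrained linear quadratic regulator. ACC, 2019. arXiv:1809.10121.
- I. Diaz-Bobillo, M. A. Dahleh. State feedback $\ell_1$-optimal controllers can be dynamic. *Systems Control Lett.*, 1992.
- S. Hutchinson, N. Jiang, M. Alizadeh. Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158, 2026.
- Y. Li, S. Das, N. Li. Online optimal control with affine constraints. AAAI, 2021.
- Y. Li, S. Das, J. Shamma, N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411, 2021.
- A. Megretski. On the order of optimal controllers in the mixed $\mathcal H_2/\mathcal H_\infty$ control. CDC, 1996.
- M. Salapaka, M. Dahleh, P. Voulgaris. Mixed objective control synthesis: optimal $\ell_1/\mathcal H_2$ control. *SIAM J. Control Optim.* 35, 1997.
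- M. Salapaka, M. Khammash, M. Dahleh. Solution of MIMO $\mathcal H_2/\ell_1$ problem without zero interpolation. *SIAM J. Control Optim.* 37, 1999.
- V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
- B. Schiffer, L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: generalized baselines. arXiv:2410.21081, 2024.
- B. Schiffer, L. Janson. Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657, 2025.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- Y.-S. Wang, N. Matni, J. Doyle. A system-level approach to controller synthesis. *IEEE Trans. Automat. Control*, 2019.
- M. Zelikin, V. Borisov. *Theory of Chattering Control*. Birkhäuser, 1994.
- R. Zhang, Y. Zheng, W. Li, N. Li. On the relationship of optimal state feedback and disturbance response controllers. arXiv:2304.03831, 2023.

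# Appendices

- Appendix A proves Lemma 1 and a bound on the mean lag of a DAP.
- Appendices B and C prove Theorems 1 and 2.
- Appendix D proves Theorem 3.
- Appendix E proves Theorem 4 and Corollary 1.

## A Preparations

*Proof of Lemma 1.* Let $\Phi$ be safe. Since $\|\Phi\|_1\le C_0$, some $h\le H$ has $|X_h|\le C_0/H$. Set $U_k=0$ for $k\ge h$, so that $X_k=A_*^{k-h}X_h$ from then on. The new response $\Psi$ has $g_i(\Psi)\le d_i+C/H$ and $J(\Psi)\le J(\Phi)+C/H$.

The same operation on the gain in Assumption 2 gives $\Psi^F$ with $g_i(\Psi^F)\le d_i-\epsilon+C/H$ and bounded cost. Put $\alpha=(C/H+\rho)/\epsilon$, which is at most $1$ when $H\ge H_0:=\lceil4C/\epsilon\rceil$. By convexity, $(1-\alpha)\Psi+\alpha\Psi^F$ has margin $\rho$ and cost at most $J(\Phi)+C'(1/H+\rho)$. Finally, choose $\Phi$ with $J(\Phi)\le J^*_\infty+1/H$. ∎

**Lemma 2 (Mean lag).** Let $r_0$ be small. If a DAP with memory $H$ and nominal model $\hat\theta\in\Theta$ is safe for $\theta\in\Theta$, then its response on $\theta$ satisfies $\sum_kk|\Phi_k|\le C_1H$ for a constant $C_1$.

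*Proof.* Let $\hat\Phi=\Phi(M,\hat\theta)$, which is summable. By (1), $\|\hat\Phi\|_1\le C_0+Cr_0\|\hat\Phi\|_1$, so $\|\hat\Phi\|_1\le2C_0$. Its input part vanishes after lag $H$ and $\hat A$ is stable, so $\sum_kk|\hat\Phi_k|\le CH$. Let $m_s=\sum_{k\le s}k|\Phi_k|$. Then (1) gives
$$m_s\le CH+|\theta-\hat\theta|\,(CH\cdot C_0+2C_0m_s).$$
For small $r_0$, the last term can be absorbed into the left side. ∎

## B Regret Lower Bound

### B.1 Costs on the weak-actuator plants

Let $l_-$ and $J_-^{(s)}$ be $l$ and $J^{(s)}$ with the term $(u^{(2)})^2$ omitted. For a response $\Phi$, let $y_k$ be the $u^{(2)}$-entry of the second column of $\Phi_k$.

**Lemma 3.** Let $0\le b\le1/8$. Controller (3) is safe for $\theta(b)$, and $J_1^*\le\sigma^2(30-8b)$. Every safe response on $\theta(b)$ satisfies, for all $s\ge0$,
$$J_-^{(s)}(\Phi)\ge\sigma^2\Big(30-18b\sum_{k\le s}|y_k|\Big)-\frac C{s+1}.\tag{4}$$

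*Proof.* We measure costs in units of $\sigma^2$ and write $o=x^{(2)}-x^{(1)}$.

Under (3), columns 1 and 3 vanish after lag 1. They cost $1$ and $16$, and each uses one unit of the shared constraint.

For column 2, let $m_k=b(1-b)^{k-2}$. For $k\ge2$ we have $x^{(2)}_k=u^{(1)}_{k-1}=-u^{(2)}_k=m_k$. Also $x^{(1)}_2=1$, and $x^{(1)}_k=m_k$ for $k\ge3$. Hence $\sum_k|o_k|=2-b$. Since $\sum_km_k^2\le b$, the cost is at most $2+4b$.

Column 4 uses $\frac14+b$ of the shared constraint and costs $1+16\psi(\frac14+b)$, where
$$\psi(a)=a^2+(1-a)^2=\tfrac58-(a-\tfrac14)+2(a-\tfrac14)^2 .$$
The total use of the constraint is $17/4$, and every row of the response has $\ell_1$ norm at most $3$. So (3) is safe. Its cost is at most $30-12b+32b^2\le30-8b$.

For (4), we may assume $s\ge2$. Averaging the safety conditions for the rows $o\pm x^{(3)}$ gives
$$\sum\max(|o|,|x^{(3)}|)\le17/4,$$
where the sum runs over all lags and columns. Columns 1, 2 and 3 each contribute $1$ at lag 1.

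In column 2 we have $x^{(1)}_{k+1}=x^{(1)}_k+o_k+by_k$, so for $h\ge2$,
$$x^{(1)}_h=1+\sum_{2\le k<h}o_k+b\sum_{k<h}y_k .$$
Since $\sum_k|x_k^{(1)}|\le4$, some $h\in[2,s]$ has $|x^{(1)}_h|\le4/(s-1)$. Therefore
$$\sum_{k\ge2}|o_k|\ge1-b\sum_{k\le s}|y_k|-\frac4{s-1}.$$
It follows that the entry $a=x^{(3)}_2$ of column 4 obeys
$$a\le\tfrac14+b\sum_{k\le s}|y_k|+\frac4{s-1}.$$
Within their first two lags, the four columns cost at least $1$, $\;1+(1+by_1)^2$, $\;16$ and $1+16\psi(a)$. Adding these gives (4). ∎

### B.2 Proof of Theorem 1

Consider a stage $t$ in an episode that began at $\tau$, and call $s=t-\tau$ its *age*. Let $\Phi$ be the response of that episode's controller on the true plant. Then $z_t=\bar z_t+\sum_{k\le s}\Phi_kw_{t-k}$, where $\bar z_t$ is determined by the information $\mathcal F_\tau$ available at $\tau$. Hence
$$\mathbb E[l(z_t)\mid\mathcal F_\tau]\ge J^{(s)}(\Phi),\qquad\mathbb E[l_-(z_t)\mid\mathcal F_\tau]\ge J_-^{(s)}(\Phi).\tag{5}$$

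Two error terms will be negligible. By the bound on the number of episodes, the sum of $1/(s+1)$ over all stages is $o(T^{2/3})$. By certification, the expected number of stages whose controller is unsafe for the true plant is at most $1$.

**The term $T/H$.** Let $H<\infty$, $L=\lceil\max(18C_1H,1/r_0)\rceil$ and $b=1/(81L)$. For a safe controller with memory $H$, put $Y^2=\sum_{k\le s}y_k^2$. Lemma 2 gives $\sum_{k\le s}|y_k|\le\sqrt L\,Y+C_1H/L$. By (4),
$$J^{(s)}(\Phi)\ge\sigma^2\big(30+Y^2-18b\sqrt L\,Y-b\big)-\frac C{s+1}\ge\sigma^2(30-2b)-\frac C{s+1}.$$
By (5) and Lemma 3, the regret on $\theta(b)$ is at least $6\sigma^2bT-o(T^{2/3})\ge cT/H-o(T^{2/3})$.

**The term $T^{2/3}$.** Put $\delta=T^{-1/3}$, $\mathcal B=10^{-4}T^{2/3}$ and $V=\sum_t(u_t^{(2)})^2$. Subscripts $0$ and $\delta$ indicate the true value of $b$.

By (4) and (5), the regret on $\theta(0)$ is at least $\mathbb E_0V-o(T^{2/3})$. We may therefore assume $\mathbb E_0V\le\mathcal B/100$. Let $G$ be the event that $V\le\mathcal B$ and every chosen controller is safe for $\theta(0)$. For large $T$, Markov's inequality and certification give $\mathbb P_0(G)\ge0.98$.

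*Step 1: $\mathbb P_\delta(G)\ge0.95$.* Modify the learner so that it plays $u^{(2)}=0$ from the first stage at which the running sum of $(u^{(2)})^2$ would exceed $\mathcal B$. Under either plant, $G$ has the same probability as the event that no modification occurs and all chosen controllers are safe for $\theta(0)$.

The noise density $f$ has $\int((\sqrt f)')^2=\pi^2/4$. So the Hellinger affinity of $f$ and its shift by $h$ is at least $1-\pi^2h^2/8$. Given the past, the two laws of $x_{t+1}$ differ by a shift $\delta u^{(2)}_t$ in one coordinate. Backward induction on the unspent part of $\mathcal B$ shows that the two trajectory laws of the modified learner have affinity at least $1-\pi^2\delta^2\mathcal B/8$. Their total variation distance is thus at most $\frac\pi2\delta\sqrt{\mathcal B}<0.02$.

*Step 2: controllers safe for $\theta(0)$ gain almost nothing on $\theta(\delta)$.* Let $\Phi^0$ and $\Phi^\delta$ be the two responses of such a controller. Let $Y$ be the $\ell_2$ norm of the $u^{(2)}$-row of $\Phi^\delta$ over lags up to $s$. By (1) and Young's inequality, $\Phi^\delta-\Phi^0$ has $\ell_2$ norm at most $C_0\delta Y$ over these lags. Convexity of $J_-^{(s)}$ and (4) with $b=0$ give
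$$J^{(s)}(\Phi^\delta)\ge J_-^{(s)}(\Phi^0)-C\delta Y+\sigma^2Y^2\ge30\sigma^2-C\delta^2-\frac C{s+1}.$$
For large $T$, such a stage therefore has conditional expected regret at least $7\sigma^2\delta-C/(s+1)$ on $\theta(\delta)$.

*Step 3: summing.* Any controller that is safe for $\theta(\delta)$ has $\sum_k|y_k|\le4$. By (4), each of its stages has conditional expected regret at least $-64\sigma^2\delta-C/(s+1)$. By Step 1, the expected number of stages covered by Step 2 is at least $0.95T$. The regret on $\theta(\delta)$ is thus at least
$$(7\cdot0.95-64\cdot0.05)\,\sigma^2\delta T-o(T^{2/3})\ge cT^{2/3}.$$

Taking the larger of the two lower bounds proves the theorem. ∎

## C Regret Upper Bound

**Feasibility.** By Lemma 1 and (2), for small $r_0$ the policy $M^F$ exists and has margin $\epsilon/2$ on all of $\Theta$. For large $T$ it is feasible in Step 3. Both $M^F$ and $M$ have $\ell_1$ norm at most $C_0$.

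**Boundedness.** Let $\Phi^F=\Phi(M^F,\theta_*)$ and $\Phi=\Phi(M,\theta_*)$. By superposition,
$$z_t=\sum_{k=1}^t\big[\beta_{t-k}\Phi_k^F+(1-\beta_{t-k})\Phi_k\big]w_{t-k}+e_t .\tag{6}$$
Here $e_t$ is the state–action pair of the disturbance-free plant under the input
$$\eta_t+\sum_k\big[\beta_{t-k}M^F[k]+(1-\beta_{t-k})M[k]\big](\hat w_{t-k}-w_{t-k}),$$
with $\eta_t=0$ for $t\ge T_0$. Since $|\hat w_s-w_s|\le Cr_0|z_s|$, we get $|z_t|\le C+Cr_0\max_{s<t}|z_s|$. For small $r_0$, the trajectory is therefore bounded by a constant for every outcome.

**Estimation.** We use Theorem 1 of Li et al. It assumes Assumption 3, a surely bounded trajectory, and an action equal to a function of the past plus independent, bounded, zero-mean, anti-concentrated excitation. For $T_0\ge C\log(1/\delta)$, it bounds the least-squares error by $C\sqrt{\log(1/\delta)/T_0}$ with probability at least $1-3\delta$.

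Taking $\delta=1/(3T)$, the event $\mathcal G=\{\|\hat\theta-\theta_*\|_F\le r\}$ has probability at least $1-1/T$. On $\mathcal G$,
$$|e_t|\le C(\bar\eta+r_0)(1-\gamma)^{(t-T_0)_+}+Cr,$$
because the errors $\hat w_s-w_s$ with $s<T_0$ pass only through $M^F$, which has constant memory.

**Safety.** We use the inequalities
$$\beta_t\le\beta_{t-k}\le\beta_t+k/L,\qquad(1-\gamma)^{(t-T_0)_+}\le\beta_t+C/L,\qquad\sum_kk|\Phi^F_k|\le C .$$
On $\mathcal G$, (2) gives $g_i(\Phi)\le d_i-(C_*-C)r$. Hence (6) yields
$$D_iz_t\le\beta_t\big[d_i-\epsilon/2+C(\bar\eta+r_0)\big]+(1-\beta_t)\big[d_i-(C_*-C)r\big]+Cr .$$
The constants $C$ do not depend on $\bar\eta$, $r_0$ or $C_*$. The right side is at most $d_i$ if $\bar\eta$ and $r_0$ are small and $C_*$ and $T$ are large.

The estimate holds for all disturbance sequences. With $\beta\equiv1$ and with $\beta\equiv0$, it shows that the DAPs $(M^F,\hat\theta_0)$ and $(M,\hat\theta)$ are safe on $\mathcal G$.

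Step 2 is one episode. The next $L$ stages are episodes of length one, for which we declare the first DAP. The remaining stages form one episode with the second DAP, where all terms known at its start go into $\eta_t$. So Algorithm 1 is a certified linear learner with memory $H$.

**Regret.** On $\mathcal G$, Lemma 1 with $\rho=(C_*+C)r$ and inequality (2) supply a feasible point for Step 3. They also give $J(\Phi)\le J_\infty^*+C(r+1/H)$.

For $t\ge T_0+3L$, equation (6) and $H\le L$ give
$$z_t=\sum_{k\le t-T_0-L}\Phi_kw_{t-k}+O(r).$$
These disturbances are independent of $\hat\theta$. So on $\mathcal G$, the conditional expected cost of such a stage is at most $J(\Phi)+Cr$. The earlier stages cost $O(T^{2/3})$ in total, and the complement of $\mathcal G$ contributes $O(1)$. This proves Theorem 2. ∎

## D The Optimal Controller

For a sequence $f$, write $f'_k=f_{k+1}-f_k$ and $f''_k=f_{k+1}-2f_k+f_{k-1}$.

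### D.1 Reduction and optimality conditions

On plant D, a column of a response has the form $X_k=(\xi_{k-1},\xi_k)$ and $U_k=v_k:=\xi''_k$. The two columns start from $(\xi_0,\xi_1)=(1,0)$ and $(0,1)$. Put
$$F(\xi)=\sum_{k\ge1}(4\xi_k^2+v_k^2),\qquad G(\xi)=\sum_{k\ge1}|v_k| .$$
The cost is a constant plus $\sigma^2\sum F$, and the input constraint is $\sum G\le\bar u$. Both sums run over the columns.

On plant S, a column has the form $X_k=(\xi_{k-2},\xi_{k-1},\xi_k)$ and $U_k=\xi_{k+1}$, with $q^\top X_k=v_{k-1}$. The cost is again a constant plus $\sigma^2\sum F$. The three fixed entries $v_0$ use $1+2+1=4$ units of the constraint. The first column starts from $(\xi_0,\xi_1)=(0,0)$ and is best left at zero. The other two are those of plant D.

For now we ignore the bound $\bar z$. A square-summable column has $\sum_kv_k=-\xi'_0$, so each of the two columns has $G\ge1$. Equality for the start $(0,1)$ would force $v\le0$, hence $\xi'\ge0$ and $\xi_k\ge1$ for $k\ge1$, which is impossible. Thus $\bar u_{\rm LQ}>2$.

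For $0<\rho<1$, the static gain that enforces $\xi_{k+1}=\rho\xi_k$ for $k\ge1$ has $\sum G=4-2\rho$. It is strictly feasible when $\rho$ is close to $1$. This verifies Assumption 2 for large $\bar z$.

The objective is strongly convex on $\ell_2$, and the feasible set is closed and convex. So there is a unique minimizer. By strict feasibility, there is a multiplier $\lambda\ge0$ such that each optimal column minimizes $F+2\lambda G$. Since $\bar u<\bar u_{\rm LQ}$, we have $\lambda>0$.

Fix one of the two optimal columns. Optimality in $\xi_2,\dots,\xi_K$ provides subgradients $s_k\in\partial|v_k|$ with $4\xi_k+(v+\lambda s)''_k=0$ for $2\le k\le K$. A diagonal argument gives one sequence $s$ that works for all $k$. With $p=v+\lambda s$, we obtain
$$\xi''_k=v_k=\mathrm{sign}(p_k)(|p_k|-\lambda)_+\quad(k\ge1),\qquad p''_k=-4\xi_k\quad(k\ge2).\tag{7}$$
The sequence $p$ is bounded, and $\xi_k\to0$.

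### D.2 Decay

Define $\omega_k=p_{k+1}\xi_k-p_k\xi_{k+1}$. By (7), $\omega_{k-1}-\omega_k=4\xi_k^2+p_kv_k$. Since $\omega_k\to0$,
$$\omega_k=\sum_{i>k}\big(4\xi_i^2+v_i^2+\lambda|v_i|\big).$$

**Lemma 4.** For all $k\ge1$, $0<\omega_k\le Ck^{-3}$. Consequently $v$ has infinite support, and
$$\sum_{i\ge k}|v_i|+|\xi'_k|\le Ck^{-3},\qquad|\xi_k|\le Ck^{-2}.$$

*Proof.* Suppose $\xi$ has a last nonzero entry $\xi_K$. Then $p$ is affine and bounded, hence constant, on $k\ge\max(K,1)$. But $v_{K+1}=\xi_K\ne0$ and $v_{K+2}=0$, so $|p_{K+1}|>\lambda\ge|p_{K+2}|$. This contradiction proves $\omega_k>0$. If $v$ had finite support, then $\xi$ would be eventually affine and hence eventually zero, which we have just excluded.

For any integer $L\ge1$,
$$p_{k+L}-p_k=Lp'_k+\sum_{i=1}^{L-1}(L-i)p''_{k+i}.$$
By Cauchy–Schwarz, $|p'_k|\le C/L+2\sqrt{L\omega_k}$. Taking $L=\lceil\omega_k^{-1/3}\rceil$ gives $|p'_k|\le C\omega_k^{1/3}$.

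Now fix $a,L\ge1$, and let $\phi_k=(L-|k-a-L|)_+/L^2$. These weights sum to one, are at most $1/L$, and have increments at most $1/L^2$. Since $\omega$ is nonincreasing,
$$\begin{aligned}
\omega_{a+2L}&\le\sum_k\phi_k\omega_k=\sum_{a<k\le a+2L}\xi_k(\phi_kp_{k+1}-\phi_{k-1}p_{k-1})\\
&\le C\sqrt{L\omega_a}\,\big(\omega_a^{1/3}L^{-1}+L^{-2}\big)\le\tfrac1{16}\omega_a+C'L^{-3}.
\end{aligned}$$
The last step is Young's inequality. Taking $a=2L=2^i$ and iterating gives $\omega_k\le Ck^{-3}$. The remaining bounds follow from $\xi'_k=-\sum_{i>k}v_i$ and $\xi_k=-\sum_{i\ge k}\xi'_i$. ∎

In particular, $\xi$ is summable. The constraints involving $\bar z$ are therefore slack when $\bar z$ is large, and ignoring them was harmless.

### D.3 Pulses

Write the pulses of $v$ as $I_j=[a_j,\bar a_j]$, with signs $\varsigma_j$. Equations (7) and the sequence $\omega$ are invariant under $(\xi,p)\mapsto(-\xi,-p)$. So when we examine one pulse, we may assume that it is positive.

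**Lemma 5.** Each pulse has at most eight entries, so there are infinitely many pulses. On $[\bar a_j,a_{j+1}]$, the sequence $p$ varies by at least $\lambda$.

*Proof.* Inside a pulse, (7) gives the recurrence $v''''+4v=0$, with characteristic polynomial $(\zeta-1)^4+4\zeta^2$. Multiplying this polynomial by $(\zeta+1)^4$ gives
$$\zeta^8+16\zeta^5+30\zeta^4+16\zeta^3+1 .$$
Its coefficients are nonnegative, so it cannot annihilate nine consecutive entries of the same sign.

The second claim is clear for pulses of opposite signs. Suppose both pulses are positive and $p\ge0$ between them. Let $k_1$ minimize $p$ between the pulses, and let $k_2$ maximize $p$ on $I_{j+1}$. Then $p''_{k_1}\ge0\ge p''_{k_2}$, so $\xi_{k_1}\le0\le\xi_{k_2}$. Hence some $k\in[k_1,k_2)$ has $\xi_k\le0\le\xi_{k+1}$. This gives $\omega_k\le0$, contrary to Lemma 4. So $p$ takes a negative value between the pulses. ∎

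Lemma 4 gives $|\xi_k|\le Ck^{-2}$ everywhere. The next lemma gains one more power at the pulses, and this gain produces the cubing law.

**Lemma 6.** For $j\ge2$ and $k\in I_j$, we have $|\xi_k|+|p'_k|\le Ca_j^{-3}$.

*Proof.* Let $n_j=\max_{k\in I_j}|\xi_k|$ and $\bar n_j=\sup_{i\ge j}n_i$. The numbers $p'_{a_j-1}$ and $p'_{\bar a_j}$ have opposite signs. By (7) and Lemma 5, it follows that
$$|p'_k|\le32n_j\qquad(a_j-1\le k\le\bar a_j).$$

Define $\mathcal E_k=p'_k\xi'_k+2\xi_k\xi_{k+1}$. Equation (7) gives
$$\mathcal E_k-\mathcal E_{k-1}=\tfrac12v_k(p'_k+p'_{k-1}).$$
So $\mathcal E$ changes only at pulses, and it tends to zero. For $k\in I_j$, Lemma 4 now yields $|\mathcal E_k|\le C\bar n_ja_j^{-3}$.

The identity $2\xi_k^2=\mathcal E_k-(p'_k+2\xi_k)\xi'_k$ then gives $n_j^2\le C\bar n_ja_j^{-3}$. Applying this to every $i\ge j$ shows $\bar n_j^2\le C\bar n_ja_j^{-3}$. Hence $\bar n_j\le Ca_j^{-3}$. ∎

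### D.4 Proof of Theorem 3

**Between two pulses.** Put $a=a_{j+1}$, $\tau=a-\bar a_j$ and $\mu_j=-\xi'_{a-1}$. The sequence $\xi$ is affine on $[\bar a_j,a]$. By Lemmas 4 and 6, the numbers $\mu_j$, $\xi_a$ and $p'_a$ are all $O(a^{-3})$. Summing (7) backwards from $a$ gives, for $0\le i\le\tau$,
$$\xi_{a-i}=\mu_ji+O(a^{-3}),\qquad p'_{a-i}=2\mu_ji^2+O(a^{-2}),\qquad p_{a-i}=p_a-\tfrac23\mu_ji^3+O(a^{-1}).\tag{8}$$

Thus $p$ is monotone on this interval, up to $o(1)$. Its end values are $\lambda\varsigma_j+o(1)$ and $\lambda\varsigma_{j+1}+o(1)$. Lemma 5 then forces $\varsigma_{j+1}=-\varsigma_j$ for large $j$. Setting $i=\tau$ in (8) gives
$$\mu_j=(3\lambda\varsigma_{j+1}+o(1))\,\tau^{-3},\qquad|p'_{\bar a_j}|=(6\lambda+o(1))/\tau .$$

Lemma 6 bounds the last quantity by $Ca_j^{-3}$. So $\tau\ge ca_j^3$, and $\tau/a_{j+1}\to1$. It follows that
$$\sum_{k\in I_j}v_k=\mu_{j-1}-\mu_j=(3\lambda\varsigma_j+o(1))\,a_j^{-3},\tag{9}$$
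which is part 3.

**Inside a pulse.** Assume $\varsigma_j=1$. Put
$$K=\bar a_j,\qquad y=p-\lambda,\qquad\nu=-p'_K=(6\lambda+o(1))/a_{j+1}.$$
Since $y_K>0\ge y_{K+1}$, we have $y_K=\vartheta\nu$ for some $\vartheta\in(0,1]$. By Lemma 4 and (8), both $\xi_K$ and $\xi'_K$ are $o(\nu)$.

Run (7) backwards:
$$\xi'_{k-1}=\xi'_k-v_k,\quad\xi_{k-1}=\xi_k-\xi'_{k-1},\quad p'_{k-1}=p'_k+4\xi_k,\quad y_{k-1}=y_k-p'_{k-1}.$$
Up to $o(1)$, this gives
$$(y_K,\,y_{K-1},\,y_{K-2},\,y_{K-3})/\nu=(\vartheta,\ 1+\vartheta,\ 2-3\vartheta,\ -1-19\vartheta).$$
So the pulse has two or three entries, which completes part 1.

Its entries sum to $\nu\,(1+2\vartheta+(2-3\vartheta)_++o(1))$, and $1+2\vartheta+(2-3\vartheta)_+$ lies in $[7/3,3]$. Comparison with (9) yields
$$\tfrac{14}3-o(1)\le a_{j+1}/a_j^3\le6+o(1).$$
This proves part 2. ∎

## E Controller Order

Let $\xi$ be one of the two optimal columns, and let $\tilde\xi$ be the same column of any safe response $\Phi$. First-order optimality of the quadratic cost over the convex feasible set gives
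$$J(\Phi)-J_\infty^*\ge4\sigma^2\|\tilde\xi-\xi\|_2^2.\tag{10}$$

### E.1 Proof of Theorem 4

**Lower bounds in part 1.** Suppose the controller has order $N$. Put $N'=N+3$ and $L=6N'+4$. Take a pulse with large index and first lag $a\ge8L$, and set $h=\lfloor a/(4L)\rfloor\ge2$.

Fix $r\in\{0,\dots,h-1\}$. For $0\le i\le2L-2$, let $k_i=a-r+(i-L+1)h$ and
$$f_i=\xi_{k_i+h}-2\xi_{k_i}+\xi_{k_i-h}=\sum_k(h-|k-k_i|)_+\,v_k .$$
All these lags lie in $[a/2,3a/2]$, which contains no other pulse. Hence only $f_{L-1}$, $f_L$ and $f_{L+1}$ can be nonzero. Their sum is $h$ times the sum of the pulse. By (9),
$$\|f\|_2^2\ge ch^2a^{-6},\qquad\|f\|_1^2\le3\|f\|_2^2 .$$

Define $\tilde f$ from $\tilde\xi$ in the same way, and let $\mathsf H(f)=(f_{i+i'})_{0\le i,i'<L}$ be the Hankel matrix. The closed loop has at most $N'$ states, so $\tilde\xi_k=\alpha^\top\mathcal A^{k-1}\beta$ for a matrix $\mathcal A$ of size at most $N'$ and some vectors $\alpha,\beta$. Thus $\tilde f_i=\tilde\alpha^\top(\mathcal A^h)^i\beta$ for some $\tilde\alpha$, and $\mathsf H(\tilde f)$ has rank at most $N'$.

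Each nonzero $f_i$ occurs at least $L-2$ times in $\mathsf H(f)$, and $\|\mathsf H(f)\|_2\le\|f\|_1$. The Eckart–Young theorem gives
$$L\|f-\tilde f\|_2^2\ge\|\mathsf H(f)-\mathsf H(\tilde f)\|_F^2\ge(L-2-3N')\|f\|_2^2=\tfrac L2\|f\|_2^2 .$$
Also, $\|f-\tilde f\|_2^2\le16\sum_{k\equiv a-r\ (\mathrm{mod}\ h)}(\xi_k-\tilde\xi_k)^2$. Summing over the $h$ values of $r$ and using (10), we obtain
$$J_N^*-J_\infty^*\ge ch^3a^{-6}\ge c'a^{-3}N^{-3}.$$

By Theorem 3, the first eligible pulse has $a\le CN^3$. This gives the bound $cN^{-12}$. If instead we fix a pulse and take the largest $N$ with $8L\le a$, then $N\asymp a$. This gives $cN^{-6}$ for infinitely many $N$.

**Upper bound in part 1.** In each optimal column, replace $\xi$ on $[H,2H]$ by the straight line from $\xi_H$ to $0$, and by zero afterwards. By Lemma 4, $F$ and $G$ increase by $O(H^{-3})$, and $\|\xi\|_1$ increases by $O(H^{-1})$.

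Truncate the response of the strictly feasible static gain in the same way, and mix it in with weight $CH^{-3}$. For large $H$ the result is safe and has cost at most $J_\infty^*+O(H^{-3})$. It has a finite response of length $O(H)$, so a controller of order $O(H)$ realizes it. Small $N$ are covered by enlarging $C$.

**Part 2.** By (8), $|\xi_k|\ge\lambda a_j^{-2}$ at $k=\lfloor a_j/2\rfloor$ for all large $j$. For some such $j$, this is at least twice $\kappa'(1-\gamma')^k$. Now apply (10). ∎

### E.2 Proof of Corollary 1

We use three facts from Li et al. Together they hold with probability at least $1-2p$.

1. The exploitation policy $M^{(e)}$ of each episode $e$ lies in their set $\mathcal M_H$. That is, $\|M^{(e)}[k]\|_\infty\le2\sqrt n\,\kappa^2(1-\gamma)^{k-1}$.
2. With exact disturbances, $M^{(e)}$ is safe for $\theta_*$ (their Lemma 4 and the tightening in their robust program).
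3. Their exploitation stages $\mathcal T_2^{(e)}$ cover all but $\tilde O(T^{2/3})$ stages. The total cost on them differs from $\sum_e|\mathcal T_2^{(e)}|\,f(M^{(e)};\theta_*)$ by at most $\tilde O(T^{2/3})$, where $f$ is their truncated cost. This follows from Parts i and ii of their Appendix E, whose proofs bound absolute values.

On plant S we have $A^3=0$, so $f=J$ once the memory is at least $3$. The states are delayed inputs, so fact 1 places all these responses under one exponential envelope. By fact 2 and part 2 of Theorem 4, $J(M^{(e)})\ge J_\infty^*+c'$ for every $e$. By part 1 of Theorem 4, some $N$ has $J_N^*\le J_\infty^*+c'/2$. Since costs are nonnegative, fact 3 gives
$$\sum_{t<T}l(z_t)-TJ_N^*\ge c'T/2-\tilde O(T^{2/3}).\qquad∎$$
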